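# The Exact Order of Multi-Step Newton-Type Methods under Hölder Conditions and Its Transfer from $\mathbb{R}^d$ to Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods for solving $F(x)=0$ that are built, in an affine invariant way, from finitely many values of $F$ and $F'$ by linear combinations, products and inverses. For every such method and every finite Hölder smoothness $s>1$ of $F$, we determine the exact worst-case local order in Banach spaces by a symbolic expansion. We then study the threshold $P(d,s)$ up to which an order established on $\mathbb{R}^d$ is valid, at the same smoothness, in every Banach space. If $F'$ is Lipschitz, the threshold is exactly $2d+1$. If $F'$ is Hölder with exponent $\nu<1$, it is exactly $\min\{1+2d\nu,\,1/(1-\nu)\}$. Hence, no fixed dimension certifies an order above $1/(1-\nu)$ for all methods. For each fixed $s>2$, the threshold is asymptotic to $sd$. As an application, a three-step method usually quoted as being of order five has exact order $\min\{s^2,4\}$ in Banach spaces.

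## 1. Introduction

Let $X$ be a real Banach space, $\Omega\subset X$ an open set and $F:\Omega\to X$. We consider the approximation of a simple solution $x_*$ of

$$F(x)=0. \tag{1}$$

The order of a multi-step method for (1) is usually found for very smooth $F$ on $\mathbb{R}$ or $\mathbb{R}^d$. In applications, $F$ may have few derivatives and $X$ may be infinite-dimensional. Argyros, Argyros, Regmi and George [1] therefore prove convergence of generalized three-step methods in Banach spaces from conditions on the first derivative. They identify the computation of the required majorant functions as the weak point of their approach, and their estimates do not determine the order.

**Example 1.** *Let $\Gamma=F'(x)^{-1}$. The method*

$$y=x-\Gamma F(x),\qquad z=y-5\Gamma F(y),\qquad x^+=y-\tfrac15\Gamma\big(9F(y)+F(z)\big) \tag{2}$$

*is quoted in [1], from [2], as having order five. Take $F(\xi_1,\xi_2)=(\xi_1+\xi_2^2,\ \xi_2+\xi_1^2)$, $x_*=0$ and $x=(\varepsilon,0)$. Then*

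$$y=(0,\varepsilon^2),\qquad z=(-5\varepsilon^4,\,-4\varepsilon^2+10\varepsilon^5),\qquad x^+=(-4\varepsilon^4,0)+O(\varepsilon^5).$$

*Thus, order five fails already in the plane. For Lipschitz $F'$, the majorant in [1] gives order two. We show that the true order is four.*

Two questions arise. What is the exact order of a given method at a given smoothness? When does an order proved on $\mathbb{R}^d$ remain true in Banach spaces?

By a **method** $M$ we mean a finite list of instructions, the same for all $X$ and $F$. It produces vectors, called *increments*, and linear operators, called *coefficients*, by the following rules.

- **(M1)** $0$ is an increment and $I$ is a coefficient. Both classes are closed under linear combinations with constant real factors.
- **(M2)** If $h$ is an increment, then $\Gamma F(x+h)$ is an increment and $\Gamma F'(x+h)$ is a coefficient.
- **(M3)** A product of coefficients is a coefficient. A coefficient applied to an increment is an increment.
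- **(M4)** The inverse of a coefficient is a coefficient, provided that its value for affine $F$, which is a fixed multiple of $I$, is nonzero.

The output is $x^+=x+h$ for a designated increment $h$. This class includes method (2), the methods of Newton, Traub [3] and Jarratt, and the three-step scheme of [1] whenever its operators are formed from $F'$ by these rules. Divided differences are not included.

Write $s=k+\nu$, where $k\ge1$ is an integer and $0<\nu\le1$. We say that $F$ has *smoothness $s$* if $F^{(k)}$ is $\nu$-Hölder near $x_*$. Thus, $s=2$ means that $F'$ is Lipschitz.

Let $p_X(M,s)$ be the supremum of the numbers $q$ such that $\|x^+-x_*\|=O(\|x-x_*\|^q)$ for every $F$ of smoothness $s$ on $X$. Let $p(M,s)$ be its infimum over all Banach spaces, and set

$$P(d,s)=\inf\{\,p(M,s)\ :\ p_{\mathbb{R}^d}(M,s)>p(M,s)\,\}.$$

Every order $q\le P(d,s)$ that a method has on $\mathbb{R}^d$ is therefore valid in all Banach spaces.

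Theorem 1 determines $p(M,s)$ for every method and every $s>1$. Theorems 2 and 3 give

$$P(d,s)=\begin{cases}\min\Big\{1+2d(s-1),\ \dfrac1{2-s}\Big\}, & 1<s<2,\\[2mm] 2d+1, & s=2,\\[1mm] (s+o(1))\,d, & s>2\text{ fixed},\ d\to\infty .\end{cases} \tag{3}$$

So, on the Hölder scale, Lipschitz continuity of $F'$ is exactly what is needed for every order to be decided in a dimension independent of the method.

Orders under weak smoothness have been obtained for individual methods, for example Newton's method [4] and the Noor–Waseem method [5]. The recent papers [6,7] bound the order attainable with a given number of evaluations, which is a different question. Closest to (3) is the theory of Runge–Kutta methods for smooth equations. There, Butcher's tree expansions are independent in sufficiently high dimension [8], and scalar and vector orders can differ [9]. We know of no earlier determination of the thresholds (3).

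Several tools are borrowed. Tree expansions come from [8], and perturbations that preserve earlier evaluations are standard in information-based complexity [10]. We use the Amitsur–Levitzki theorem [11]. The isolation of a monomial by a small automaton [12] and the use of lexicographically extreme words [13] are also known ideas.

Section 2 determines the exact order. Section 3 treats conditions on the first derivative. Sections 4 and 5 treat higher smoothness, and Section 6 contains examples.

## 2. Convergence Analysis of the Method

We first attach a formal series to $M$ and $s$. It is written in *symbols*, each having an arity and a weight:

| Symbol | Meaning | Arity | Weight |
|---|---|---|---|
| $e$ | initial error | $0$ | $1$ |
| $B_j$, $2\le j\le k$ | Taylor coefficient at the solution | $j$ | $0$ |
| $R_{ij}$, $0\le j\le k$ | remainder at the $i$-th evaluation point | $j$ | $(s-j)w_i$ |

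The numbers $w_i\ge1$ are defined below.

A *tree* is a finite rooted tree labelled by symbols, in which a vertex of arity $j$ has $j$ unordered children. Its weight is the sum of the weights of its vertices, and is at least $1$. Only finitely many trees lie below any given weight.

A *vector series* is a formal real combination of trees. An *operator series* is defined likewise, with one additional leaf of weight $0$ marking the argument. That leaf alone represents $I$, and all other operator trees have positive weight. Symbols act multilinearly on series, and the inverses in (M4) are Neumann series.

The least weight in a series is denoted by $\operatorname{val}$, with $\operatorname{val}0=\infty$. A *form* is a nonzero combination of trees of one weight. The *leading form* of a nonzero vector series is its part of least weight. A form is an *identity on $\mathbb{R}^d$* if it vanishes whenever its symbols are replaced by symmetric multilinear maps on $\mathbb{R}^d$ of the corresponding arities.

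Now run $M$ formally. The *nodes* are $y_0=0$, $y_1=x=e$, and the further evaluation points $y_2,\dots,y_N$ in their order of use. Put $T_0(z)=z+\sum_{j=2}^kB_jz^j$. For $i\ge1$, let

$$w_i=\max_{l<i}\operatorname{val}(y_i-y_l),$$

and let the *parent* $i'$ be the least index attaining this maximum. Define

$$T_i(z)=T_{i'}(z)+\sum_{j=0}^kR_{ij}(z-y_i)^j,\qquad F(y_i)=T_i(y_i),\qquad F'(y_i)=T_i'(y_i). \tag{4}$$

The sum is omitted if $w_i=\infty$. The calculation produces a series for $x^+$, and we set

$$p=\operatorname{val}(x^+). \tag{5}$$

**Lemma 1.** *If a tree in a vector series of this calculation contains $R_{ij}$, then its weight is at least $1+(s-1)w_i$.*

**Proof.** If $i'\ge1$, then $w_i>w_{i'}$. Otherwise $\operatorname{val}(y_i-y_{i''})\ge\min\{w_i,w_{i'}\}=w_i$, contrary to the choice of $i'$. Hence, $\operatorname{val}(y_l-y_i)\ge w_i$ whenever $i$ belongs to the chain $l,l',l'',\dots$.

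We prove the assertion by induction over the instructions, together with the bound $(s-1)w_i$ for operator series. Linear combinations, products and inverses preserve both bounds. Applying an operator to a vector adds weight at least $1$.

At a node $y_l$, expand $T_l$ along its chain of parents. Occurrences of $R_{ij}$ inside the series of the nodes are covered by induction. Every other occurrence comes from $R_{ij}(z-y_i)^j$ with $i$ in the chain. At $z=y_l$, this term has weight at least $sw_i\ge1+(s-1)w_i$, and its derivative has weight at least $(s-1)w_i$. □

The operator $F$ is related to the series by the following conditions. Here $U(x,\rho)$ is the open ball with center $x$ and radius $\rho$.

- **(H1)** $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.
- **(H2)** $F$ is $k$ times Fréchet differentiable on $U(x_*,\rho)\subset\Omega$. Moreover, $\|F'(x_*)^{-1}F^{(j)}(x_*)\|\le K$ for $2\le j\le k$, and
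$$\|F'(x_*)^{-1}(F^{(k)}(y)-F^{(k)}(z))\|\le K\|y-z\|^\nu\qquad\text{for } y,z\in U(x_*,\rho).$$

By affine invariance, we assume $x_*=0$ and $F'(0)=I$ in the proofs. In an actual run, let $T_i$ be the Taylor polynomial of degree $k$ of $F$ at $y_i$. Give the symbols the values

$$e=x,\qquad B_j=\frac{F^{(j)}(0)}{j!},\qquad R_{ij}=\frac{(F-T_{i'})^{(j)}(y_i)}{j!}.$$

**Lemma 2.** *Suppose that (H1) and (H2) hold, and let $\varepsilon=\|x\|$ be sufficiently small. Then the method is well defined, and a symbol of weight $w$ has norm $O(\varepsilon^w)$. For every $q$, each computed vector or operator equals the part of its series of weight less than $q$, up to $O(\varepsilon^q)$. The constants depend only on $M,s,K,\rho,q$.*

**Proof.** Use induction over the instructions, for all $q$ simultaneously. The bounds on the symbols imply that a tree of weight $w$ has norm $O(\varepsilon^w)$. The assertion is therefore preserved by linear combinations, products and Neumann series.

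At a new node, induction gives $\|y_i\|=O(\varepsilon)$ and $\|y_i-y_{i'}\|=O(\varepsilon^{w_i})$. Taylor's formula and (H2) give

$$\|R_{ij}\|\le K\|y_i-y_{i'}\|^{s-j}=O(\varepsilon^{(s-j)w_i}).$$

With the sum included, (4) holds exactly for the actual Taylor polynomials. If $w_i=\infty$, the omitted coefficients are $O(\varepsilon^q)$ for every $q$. This completes the induction. □

The next lemma shows that the remainders can be prescribed independently, so that no cancellation is missed by the series.

**Lemma 3.** *Let $p\le Q<\infty$. Suppose the following:*

*(i) Either $(2-s)Q\le1$, or $Q$ is at least every finite $w_i$.*

*(ii) No form of weight at most $Q$ is an identity on $\mathbb{R}^d$.*

*Then some $F$ on $\mathbb{R}^d$ satisfies (H1), (H2) and $\limsup_{x\to0}\|x^+\|/\|x\|^p>0$.*

**Proof.** Call a node $i\ge1$ *active* if $w_i\le Q$. Consider the leading forms of $x^+$ and of all differences $y_i-y_l$ with valuation at most $Q$. If $Q<w_i<\infty$, then (i) gives $1+(s-1)w_i>Q$. By Lemma 1, these forms therefore contain no remainder symbol of an inactive node.

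By (ii), there are values $\bar e,\bar B_j,\bar R_{ij}$ at which all these finitely many forms are nonzero. Use a Euclidean norm with $\|\bar e\|=1$, and put

$$x=\varepsilon\bar e,\qquad F_0(z)=z+\sum_{j=2}^k\bar B_jz^j.$$

We modify $F_0$ at the active nodes in turn, so that

$$R_{ij}=\varepsilon^{(s-j)w_i}\bar R_{ij}, \tag{6}$$

while (H2) holds on all of $\mathbb{R}^d$ with a constant independent of $\varepsilon$.

Suppose that this has been done before the active node $i$. The point $y_i$ depends only on evaluations at earlier nodes. For $l<i$, Lemma 2 and (6) give

$$y_i-y_l=\varepsilon^{\operatorname{val}(y_i-y_l)}(D_{il}+o(1)),$$

with a fixed vector $D_{il}\ne0$. Hence, all earlier nodes are at distance at least $2r$ from $y_i$, where $r=c\varepsilon^{w_i}$ and $c>0$ is fixed.

Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near $0$. Add to the current operator the function

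$$\chi\Big(\frac{z-y_i}{r}\Big)\sum_{j=0}^k\big(\varepsilon^{(s-j)w_i}\bar R_{ij}-R_{ij}\big)(z-y_i)^j, \tag{7}$$

where $R_{ij}$ denotes the current value. This achieves (6) and changes nothing near the earlier nodes, including $0$.

By Lemma 2, the $j$-th coefficient in (7) is $O(r^{s-j})$. Thus, (7) equals $r^sG((z-y_i)/r)$ with $G$ bounded in $C^{k+1}$. Its $k$-th derivative has a $\nu$-Hölder constant independent of $\varepsilon$, as required.

After the last node, we have an operator $F_\varepsilon$ for which

$$x^+=\varepsilon^p(E+o(1)),\qquad E\ne0. \tag{8}$$

All nodes and the support of $F_\varepsilon-F_0$ lie in $U(0,C\varepsilon)$, and this support avoids $0$.

Choose $\varepsilon_m\to0$ so quickly that $U(0,C\varepsilon_{m+1})$ contains no nonzero node and no point of a support from the earlier stages. Set

$$F=F_0+\sum_m(F_{\varepsilon_m}-F_0).$$

The summands have disjoint supports and $C^k$ norms $O(\varepsilon_m^\nu)$, so $F\in C^k$. Any two points meet at most two supports, so $F^{(k)}$ is $\nu$-Hölder. Starting from $\varepsilon_m\bar e$, the method receives the same values from $F$ as from $F_{\varepsilon_m}$. The conclusion follows from (8). □

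We can now identify the exact order.

**Theorem 1.** *Let $M$ be a method, $s>1$, and $p$ be given by (5). Then $p$ is finite and $p(M,s)=p$. More precisely:*

*(i) Under (H1) and (H2), there are $C,\varepsilon_0>0$, depending only on $M,s,K,\rho$, such that*

$$\|x^+-x_*\|\le C\|x-x_*\|^p\qquad\text{for }x\in U(x_*,\varepsilon_0).$$

*(ii) There is $d_0=d_0(M,s)$ such that every Banach space of dimension at least $d_0$ carries an operator satisfying (H1), (H2) and*

$$\limsup_{x\to x_*}\frac{\|x^+-x_*\|}{\|x-x_*\|^p}>0.$$

*(iii) Suppose also that $s\le2$ and $\operatorname{val}(y_i)<p$ for all $i\ge1$. Then the operator in (ii) and a starting point can be chosen so that the iterates converge to $x_*$, with $\|x_{n+1}-x_*\|\ge c\|x_n-x_*\|^p>0$ for all $n$.*

**Proof.** For $F(t)=t^2-1$, every increment is an odd rational function of $x$ and every coefficient is an even one. Hence, $x^+$ is odd. If $p=\infty$, Lemma 2 would force this rational function to equal $1$ identically. Thus, $p<\infty$, and (i) follows from Lemma 2.

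For (ii), choose $Q$ at least $p$ and every finite $w_i$. Let $V$ have the trees of weight at most $Q$ as a basis. Let each symbol act by joining trees under a new root, with results of weight greater than $Q$ replaced by zero. Every tree of weight at most $Q$ then evaluates to itself. Hence, Lemma 3 applies with $d_0=\dim V$. In a larger Banach space, extend the resulting operator by the identity on a closed complement of a copy of $V$.

For (iii), put $p'=\max_{i\ge1}\operatorname{val}(y_i)<p$. In the proof of Lemma 3, the nodes $y_1,\dots,y_N$ and the support of $F_\varepsilon-F_0$ now lie in an annulus $c\varepsilon^{p'}\le\|z\|\le C\varepsilon$. Since $F_0=I$, an orthogonal change of variables allows any starting direction. We may therefore start each stage at the output of the preceding one. By (8), the successive annuli are disjoint if the first $\varepsilon$ is small. The same summation gives the required operator. □

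**Remark 1.** *The operators $F_\varepsilon$ satisfy (H2) with one constant. Replacing them by $\lambda^{-1}F_\varepsilon(\lambda z)$, with a small fixed $\lambda$, brings this constant below any given $K>0$. Consequently, the best function $h$ in the estimate*

$$\|x^+-x_*\|\le h(\|x-x_*\|)\,\|x-x_*\|,$$

*over all Banach spaces and all operators satisfying (H1) and (H2), lies between two positive multiples of $t^{p-1}$ near $0$.*

## 3. Special Cases I: Conditions on the First Derivative

Let $s=1+\nu\le2$. Then (H2) is the condition on $F'$ used for method (2) in [1], with a power modulus of continuity.

We use the Amitsur–Levitzki theorem [11] in the following form. The polynomial

$$S_{2d}(Z_1,\dots,Z_{2d})=\sum_\sigma\operatorname{sgn}(\sigma)\,Z_{\sigma(1)}\cdots Z_{\sigma(2d)}$$

vanishes on real $d\times d$ matrices, and no nonzero noncommutative polynomial of degree less than $2d$ does.

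**Theorem 2.** *For $0<\nu\le1$ and $d\ge1$,*

$$P(d,1+\nu)=\min\Big\{1+2d\nu,\ \frac1{1-\nu}\Big\}, \tag{9}$$

*where $1/0=\infty$. Moreover, for every $q>P(d,1+\nu)$, there are methods with $p(M,1+\nu)<q$ whose order on $\mathbb{R}^d$ is arbitrarily large.*

**Proof.** Suppose first that $p$ is smaller than the right side of (9). Since $k=1$, each tree is a product of $m$ operators $R_{i1}$ applied to $e$ or to some $R_{i0}$. Its weight is at least $1+m\nu$.

A form of weight at most $p$ is therefore a sum of polynomials of degree less than $2d$, each applied to a different vector symbol. It cannot be an identity on $\mathbb{R}^d$. Also, $(2-s)p<1$. Lemma 3 with $Q=p$ gives $p_{\mathbb{R}^d}(M,s)=p$. This proves the lower bound in (9).

For the upper bound, put $u=-\Gamma F(x)$ and

$$J_i=\Gamma F'(x+iu)-I\quad(2\le i\le2d+1),\qquad g_0=S_{2d}(J_2,\dots,J_{2d+1})\,u.$$

The node $y_i=x+iu$ has leading form $(1-i)e$. Hence, $w_i=1$, its parent is $0$, and $J_i$ begins with $R_{i1}-R_{11}$. It follows that

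$$v_0:=\operatorname{val}(g_0)=1+2d\nu.$$

On $\mathbb{R}^d$, however, $g_0=0$ for every $F$.

If $v_0>1/(1-\nu)$, continue with

$$g_{l+1}=\big(\Gamma F'(x+g_l)-I\big)u,\qquad v_{l+1}=1+\nu v_l.$$

Every $g_l$ vanishes on $\mathbb{R}^d$, and $v_l$ decreases strictly to $1/(1-\nu)>1$.

We claim that $\operatorname{val}(g_l)=v_l$. Suppose that this holds up to $l$. The new node $y_i=x+g_l$ differs from $x$, and from each $x+g_j$ with $j<l$, by a series of valuation $v_l$. It differs from the remaining earlier nodes by a series of valuation $1$. Thus, $w_i=v_l$ and $i'=1$. By (4), $g_{l+1}=\Gamma R_{i1}u$, which has valuation $1+\nu v_l$. This proves the claim.

Let $\mathcal N^m(x)$ be the result of $m$ Newton steps, and consider the method

$$x^+=\mathcal N^m(x)+g_l.$$

The error of $\mathcal N^m$ is $O(\varepsilon^{s^m})$ in every Banach space. By Theorem 1, its series has valuation at least $s^m$. For large $m$, the new method thus has $p(M,s)=v_l$ and $p_{\mathbb{R}^d}(M,s)\ge s^m$. Taking $l=0$, or letting $l\to\infty$, completes the proof. □

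**Remark 2.** *For Lipschitz $F'$ and $q>1$, the least dimension that certifies order $q$ for all methods is exactly $\lceil(q-1)/2\rceil$. For $\nu<1$ and $q>1/(1-\nu)$, there is no such dimension. Each individual method is still decided in some finite dimension, by Theorem 1.*

## 4. Colorings of Trees

In this section, $s>2$. Trees can now branch, and we need a substitute for the Amitsur–Levitzki theorem.

Fix a form of weight $W\ge s$. Fix also an integer $\Lambda\ge2$, and put $L=\Lambda^2$ and $H=\Lambda^3$.

**Letters.** Call a vertex *small* if its subtree has weight less than $s$, and *large* otherwise. A subtree containing a remainder symbol has weight at least $s$. Hence, the number of possible small subtrees depends only on $s$.

The *letter* of a large vertex records its symbol, the multiset of subtrees at its small children, and the number of its large children. Its weight is that of the symbol and these small subtrees. The letter is *terminal*, *unary* or *branching* according as the vertex has zero, one or more large children. Then:

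- Terminal letters have weight at least $s$.
- Unary letters with a remainder symbol have weight at least $s-1$.
- Unary letters with a symbol $B_j$ have weight at least $1$. They form a finite set $\mathcal A$ depending only on $s$.

Fix a linear order on the finite set of all letters. Order words as in a dictionary.

**Codes.** Order the large children of each vertex. Number the large vertices $1,\dots,n$ in preorder, and let $a_v$ be the letter of $v$. If $v$ is not terminal, its first large child is $v+1$. Cutting after each terminal vertex divides $1,\dots,n$ into *paths*.

Let $\zeta(v)$ be the word from $a_v$ to the end of its path, and define the *level*

$$\lambda(v)=\max\{0,\ H+1-|\zeta(v)|\}.$$

Call $v$ *far* if $\lambda(v)=0$, and *near* otherwise.

The *code* is the sequence of pairs $(\lambda(v),a_v)$. Codes are compared lexicographically, with the level compared first. A code determines its tree. The *rank* of a tree is its greatest code over all orderings of the children.

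Let $t$ be the tree of greatest rank in the given form, ordered so as to attain its rank. We have $n\le2W$, since there are fewer branching vertices than terminal ones.

In $t$, no large child of a vertex $v$ has a higher level than $v+1$. Otherwise, moving that child to the first place would increase the code. Thus, the second large child of a far branching vertex starts a path with at least $H$ vertices. There are at most $n/H$ such paths. Consequently:

**(B)** There are at most $n/H$ far branching vertices, and the far unary vertices form at most $2n/H$ maximal intervals.

**Rearrangements.** Color the vertices of $t$. The *pattern* of a vertex consists of its color, its symbol and the multiset of the colors of its children. A *rearrangement* is a colored tree with the same multiset of patterns. A coloring is *isolating* if the tree underlying each rearrangement is $t$ or has greater rank.

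**Lemma 4.** *If $t$ has an isolating coloring with at most $d$ colors, then the form is not an identity on $\mathbb{R}^d$.*

**Proof.** Index a basis by the colors, and use one indeterminate structure constant for each possible pattern. The sum of the coordinates of the value of a tree is the sum, over its colorings, of the products of these indeterminates. The monomial of the given coloring has a positive coefficient in $t$. By the choice of $t$, it occurs in no other tree of the form. □

We construct isolating colorings from a potential. Let $\Theta$ consist of:

- the empty word;
- the prefixes of length at most $L$ of the words $UUU\cdots$, where $U$ is a nonempty word over $\mathcal A$ of length less than $\Lambda$;
- these prefixes with the last letter replaced by its successor, when there is one.

The set $\Theta$ is closed under deletion of the first letter, and its size is bounded in terms of $s$ and $\Lambda$. For $\theta\in\Theta$, put $\omega(\theta)=2(L+1-|\theta|)$. With sums over $\Theta$, define

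$$\psi(\zeta)=\sum_{\theta\le\zeta}\omega(\theta),\qquad \psi^-(\zeta)=\sum_{\theta<\zeta}\omega(\theta),\qquad A=1+\sum_\theta\omega(\theta).$$

If $a$ is a letter, $a\theta\in\Theta$ and $\theta\le\zeta$, then

$$\psi(\zeta)-\psi^-(\theta)\ \ge\ \psi(a\zeta)-\psi^-(a\theta)+2. \tag{10}$$

Indeed, every member of $\Theta$ between $a\theta$ and $a\zeta$ begins with $a$. Deleting this letter gives a member between $\theta$ and $\zeta$, and increases $\omega$ by $2$.

Finally, set

$$\varphi(v)=\begin{cases}\psi(\zeta(v)),& v\text{ far},\\ A\lambda(v)^2,& v\text{ near}.\end{cases}$$

Thus, $\varphi(v)<A$ exactly when $v$ is far, and always $\varphi(v)\ge\psi(\zeta(v))$.

**Lemma 5.** *Declare some far vertices private. Let $\tau(1)=0$ and $\tau(v+1)-\tau(v)\in\{0,1\}$. Suppose the following:*

*(i) If $v$ is far and not private, then $v,\dots,v+L-1$ are far.*

*(ii) Distinct non-private large vertices with equal $\tau$ have different $\varphi$.*

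*Using three disjoint sets of colors, color each small vertex by its subtree, each private vertex individually, and every other vertex by $\varphi(v)-\tau(v)$. Then this coloring is isolating.*

**Proof.** In a rearrangement $t'$, a vertex with the color of a small subtree carries exactly that subtree, by induction on its size. The subtree at any other vertex contains a terminal letter, so that vertex is large.

Match the large vertices of $t'$ with those of $t$ by a bijection preserving patterns. Order the large children in $t'$ so that their colors appear in the same order as at the matched vertex of $t$. Preorder numbering turns the bijection into a permutation $\pi$ of $1,\dots,n$. Write $\lambda'$ and $\zeta'$ for the levels and words in $t'$.

If $\pi$ is the identity, then $t'=t$. Otherwise, let $v$ be the first index with $\pi(v)\ne v$. Position $v$ has the same parent and child number in both trees, so $v$ and $\pi(v)$ have the same color in $t$. This also holds for $v=1$, since the patterns determine the color of the root. Hence, neither vertex is private. As $\pi(v)>v$, condition (ii) gives

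$$\varphi(\pi(v))>\varphi(v). \tag{11}$$

Let $v,\dots,v+m$ be the rest of the path in $t'$. Put

$$j_i=\pi(v+i),\qquad b_i=\varphi(j_i)-\tau(j_i)+\tau(v).$$

All $j_i$ are at least $v$. For $i<m$, the vertices $j_{i+1}$ and $j_i+1$ have the same color, and hence the same value of $\varphi-\tau$. Therefore,

$$b_0=\varphi(v),\qquad b_i\le\varphi(j_i),\qquad b_{i+1}\ge b_i+\varphi(j_i+1)-\varphi(j_i)-1. \tag{12}$$

We first show that, for every integer $\mu\ge0$,

$$b_i\ge A\mu^2\ \text{ and }\ \lambda(j_i)>\mu\quad\Longrightarrow\quad\lambda'(v+i)>\mu. \tag{13}$$

For $i=m$, both levels equal $H$. For $i<m$, we have $\lambda(j_i+1)=\lambda(j_i)+1$, and (12) gives

$$b_{i+1}\ge A\mu^2+A(2\mu+3)-1>A(\mu+1)^2.$$

Thus, $\lambda(j_{i+1})>\mu+1$. Downward induction gives $\lambda'(v+i+1)>\mu+1$, and (13) follows.

Suppose that $j_0$ is near. By (11), we may apply (13) with $i=0$ and $\mu=\lambda(v)$, obtaining $\lambda'(v)>\lambda(v)$. Before position $v$, the letters are unchanged and no level has decreased. Hence, the code has increased.

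Suppose now that $j_0$ is far. Then $v$ is far as well. By (11), there is a least $\theta\in\Theta$ with $\theta>\zeta(v)$. It satisfies $\theta\le\zeta(j_0)$ and $\psi^-(\theta)=b_0$. Let $\theta_i$ be $\theta$ without its first $i$ letters, and consider the assertion:

**(S$_i$)** The first $i$ letters of $\zeta'(v)$ and $\theta$ agree, $b_i\ge\psi^-(\theta_i)$, and $\zeta(j_i)\ge\theta_i$ if $j_i$ is far.

Assertion (S$_0$) holds. Suppose that (S$_i$) holds, $j_i$ is far, and $\theta_i$ begins with $a_{j_i}$. Then (10) and (12) give $b_{i+1}>\psi^-(\theta_{i+1})$. If $j_{i+1}$ is far, the inequality $\psi(\zeta(j_{i+1}))\ge b_{i+1}$ forces $\zeta(j_{i+1})\ge\theta_{i+1}$. Hence, (S$_{i+1}$) holds.

This process stops in one of two ways.

- The word $\theta_i$ is empty, or $j_i$ is far and $a_{j_i}$ exceeds the first letter of $\theta_i$. Then $\zeta'(v)\ge\theta>\zeta(v)$. The first differing letter is among the first $L$, and it is greater in $t'$.
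- The vertex $j_i$ is near and $i<|\theta|\le L$. The word formed by the first $i$ letters has not decreased, and (13) with $\mu=0$ gives $\lambda'(v+i)>0$.

By (i), all levels on this path of $t$ vanish up to position $v+L-1$. The earlier paths are unchanged. Thus, the code has increased in both cases. □

Private colors can sometimes be merged.

**Lemma 6.** *In an isolating coloring, suppose that each of $v,\dots,v+m-1$ has a color of its own, and that small vertices are colored by their subtrees. Suppose that $a_v\cdots a_{v+m-2}$ consists of unary letters and has period $q$. Recolor $v+i$, for $0\le i<m$, by the residue of $i$ modulo $q$, using new colors. Then the coloring remains isolating.*

**Proof.** In a rearrangement, each of the $m$ vertices with a new color has at most one child with a new color. Exactly one has none, namely the vertex with the pattern of $v+m-1$. These vertices therefore form a single chain ending with that pattern.

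Colors increase by one modulo $q$ along the chain, and they determine all its other patterns. Restoring individual colors along the chain gives a rearrangement of the original coloring with the same underlying tree. □

**Proposition 1.** *For $s>2$ and $\eta>0$, there is a constant $C(s,\eta)$, independent of the method, such that no form of weight $W$ is an identity on $\mathbb{R}^d$ when*

$$d\ge\Big(\frac1s+\eta\Big)W+C(s,\eta).$$

**Proof.** If $W<s$, color every vertex of a tree by its subtree and argue as in Lemma 4. Now let $W\ge s$.

In the tree $t$, let $n_0$ count the terminal vertices. Let $n_1$ and $n_2$ count the far unary vertices with a remainder symbol and with a symbol $B_j$, respectively. Then

$$sn_0+(s-1)n_1+n_2\le W. \tag{14}$$

The function $\varphi-\tau$ takes at most $\tau(n)+AH^2+1$ values. We give two colorings. Below, $C$ depends only on $s$ and $\Lambda$.

*First coloring.* Make all far vertices private, and let $\tau$ increase exactly after terminal vertices. Near vertices on one path have different levels, so Lemma 5 applies. Merge consecutive pairs in each interval of far unary vertices, using Lemma 6 with $m=2$ and $q=1$. By (B), the number of colors is at most

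$$n_0+\tfrac12(n_1+n_2)+2n/H+C. \tag{15}$$

*Second coloring.* Scan the vertices in order. Declare $v,\dots,v+L-1$ a *window* whenever $v$ lies in no earlier window and these vertices are far and unary, with a word having a period less than $\Lambda$.

Make private all window vertices and all far branching vertices. Also make private the last $L$ vertices of each maximal interval of far unary vertices, or the whole interval if it is shorter. Then condition (i) of Lemma 5 holds.

Let $\tau$ increase after $v$ exactly when $v$ is terminal, is counted by $n_1$, or is divisible by $\Lambda$. To check condition (ii), let $v<v'$ be non-private with $\tau(v)=\tau(v')$. They lie on one path, and $q=v'-v<\Lambda$. If $v'$ is near, then $\varphi(v')>\varphi(v)$.

Otherwise, both are far, and $U=a_v\cdots a_{v'-1}$ is a word over $\mathcal A$. Since $v$ lies in no window, there is a least $i$ with $a_{v+i}\ne a_{v'+i}$, and $i+q<L$. The word $\theta=a_v\cdots a_{v+i}$ is a prefix of $UUU\cdots$, so $\theta\in\Theta$. There are two cases.

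- If $a_{v'+i}<a_{v+i}$, then $\zeta(v')<\theta\le\zeta(v)$.
- Otherwise, replacing the last letter of $\theta$ by its successor gives $\theta^+\in\Theta$ with $\zeta(v)<\theta^+\le\zeta(v')$.

In either case, $\varphi(v)\ne\varphi(v')$, so Lemma 5 applies.

By Lemma 6, each of the at most $n/L$ windows needs fewer than $\Lambda$ colors. By (B), the number of colors is at most

$$n_0+n_1+\frac n\Lambda+\frac{\Lambda n}{L}+\frac{(2L+1)n}{H}+C\ \le\ n_0+n_1+\frac{5n}\Lambda+C. \tag{16}$$

Since $s>2$,

$$\min\Big\{n_1,\frac{n_1+n_2}2\Big\}\le\Big(1-\frac2s\Big)n_1+\frac2s\cdot\frac{n_1+n_2}2=\frac{(s-1)n_1+n_2}{s}.$$

By (14)–(16) and $n\le2W$, one of the two colorings uses at most $W/s+10W/\Lambda+C$ colors. Choose $\Lambda\ge10/\eta$ and apply Lemma 4. □

## 5. Special Cases II: Conditions on Higher Derivatives

The method still evaluates only $F$ and $F'$, but the operator now has smoothness $s>2$.

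**Theorem 3.** *For each fixed $s>2$,*

$$P(d,s)\le s(d+1)+1\quad\text{for all }d\ge1,\qquad\text{and}\qquad\lim_{d\to\infty}\frac{P(d,s)}d=s.$$

**Proof.** Condition (i) of Lemma 3 holds with $Q=p$, since $s>2$. Hence, Proposition 1 gives, for every $\eta>0$,

$$P(d,s)\ge\frac{d-C(s,\eta)}{1/s+\eta}.$$

For the upper bound, let $u=-\Gamma F(x)$. For $0\le a\le d$, put $c_a=2+a(k+2)$ and

$$r_a=\sum_{b=0}^{k+1}(-1)^b\binom{k+1}{b}\,\Gamma F\big(x+(c_a+b)u\big).$$

These nodes all have $w_i=1$ and parent $0$. The finite difference annihilates the polynomial $T_0$. Thus, the leading form $\hat r_a$ of $r_a$ is a nonzero combination of symbols $R_{i0}$ of weight $s$. Different values of $a$ involve disjoint sets of symbols.

Next, put $G_a=\Gamma F'(x+r_a)-I$. The node $x+r_a$ has $w_i=s$ and parent $1$. By (4), the series of $G_a$ begins with $2B_2(\hat r_a,\cdot)$. Indeed, the new symbol $R_{i1}$ has weight $s(s-1)>s$, and the other terms of $T_1'(x+r_a)-T_1'(x)$ also have weight greater than $s$.

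Consequently, the increment

$$g=\sum_\sigma\operatorname{sgn}(\sigma)\,G_{\sigma(0)}\cdots G_{\sigma(d)}\,u$$

has the leading form

$$-2^{d+1}\sum_\sigma\operatorname{sgn}(\sigma)\,B_2\big(\hat r_{\sigma(0)},B_2(\hat r_{\sigma(1)},\dots,B_2(\hat r_{\sigma(d)},e)\dots)\big).$$

This expression is nonzero, since different permutations give different trees. Its weight is $s(d+1)+1$. It is alternating in $d+1$ vectors, so it is an identity on $\mathbb{R}^d$.

Take $x^+=\mathcal N^m(x)+g$ with $2^m>s(d+1)+1$. Theorem 1 gives $p(M,s)=s(d+1)+1$, while Lemma 2 gives a strictly greater order on $\mathbb{R}^d$. □

## 6. Local Convergence of Two Three-Step Methods

For standard methods, the calculation in (4) is short. Dots denote terms of higher weight.

**Example 2.** *Method (2) has $p(M,s)=\min\{s^2,4\}$.*

Let $s\le2$. Then $F(x)=e+R_{10}$ and $F'(x)=I+R_{11}$, so

$$y=R_{11}e-R_{10}+\cdots,\qquad z=-4y+\cdots.$$

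Both nodes have parent $0$, and $w_2=w_3=s$. Hence, $F(y)=y+R_{20}$ and $F(z)=z+R_{30}$. Substitution gives

$$x^+=(I-\Gamma)^2y+\big(\Gamma^2-\tfrac95\Gamma\big)R_{20}-\tfrac15\Gamma R_{30}.$$

The first term has valuation $3s-2\ge s^2$. The other two begin with the distinct symbols $R_{20}$ and $R_{30}$, of weight $s^2$. Thus, $p=s^2$.

For $s>2$, the case $s=2$ gives $p\ge4$, and Example 1 gives $p\le4$. In Banach spaces, this method therefore reaches its full order as soon as $F'$ is Lipschitz.

**Example 3.** *The fifth-order method*

$$y=x-\Gamma F(x),\qquad z=x-2\big(F'(x)+F'(y)\big)^{-1}F(x),\qquad x^+=z-F'(y)^{-1}F(z),$$

*listed as (16) in [1], has $p(M,s)=\min\{s^2,\ s+2,\ 5\}$.*

For $s\le2$, we obtain

$$z=\tfrac12R_{11}e-R_{10}+\cdots,\qquad x^+=R_{21}z-R_{30}+\cdots.$$

Here $w_2=w_3=s$, so $p=s^2$.

For $s>2$, we have $y=B_2e^2+\cdots$. The leading form of $z$ is the part of least weight in

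$$\tfrac12R_{11}e-R_{10}+B_2(e,B_2e^2)+\tfrac12B_3e^3,$$

where $B_3$ is omitted if $k=2$. Thus, $\operatorname{val}(z)=\min\{s,3\}$. Finally, $x^+=2B_2(y,z)+\cdots$, which gives $p=2+\min\{s,3\}$.

## 7. Conclusions

For methods formed by (M1)–(M4), the worst-case local order at any finite Hölder smoothness $s>1$ is the valuation of one explicit series. This order is the same in all infinite-dimensional Banach spaces. It also determines the best majorant function near zero, up to constant factors.

The transfer of orders from $\mathbb{R}^d$ changes at the Lipschitz condition. Below it, the threshold $P(d,s)$ is bounded independently of $d$. At it, the threshold is $2d+1$, and above it, the threshold is asymptotic to $sd$. The methods that prove sharpness are constructed for that purpose and are not proposed for computation.

We have not determined the exact value of $P(d,s)$ for $s>2$, or the best constants and radii in Theorem 1. Methods with divided differences also remain to be treated, since the secant equations impose relations among their remainders.
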